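# The Cost of Two-Mode Interfaces in Hierarchical Mixed-Criticality Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Component-based mixed-criticality systems keep low-criticality tasks running by letting each component absorb some overruns. In the hierarchical framework of Gu, Easwaran, Phan and Shin, a component reports one of only two modes to its parent. In this paper we bound the bandwidth that this restriction costs. We consider $n$ implicit-deadline high-criticality tasks with equal utilizations, in a tree of components with at most $b$ children each. Every component must cover the bandwidth claimed by its children, and we count reserved bandwidth in units of one overrun. To tolerate any $k$ overruns, two-mode interfaces must reserve at least $n(1-(k+1)^{-\gamma})$ units, where $\gamma=\log_2\frac{b}{b-1}$. Nested tolerance limits attain this bound on sufficiently deep complete trees when $k+1$ is a power of two, so no other switching rule improves on them there. A third mode does: on complete binary trees, for fixed $k\ge1$, the optimal reserve falls to $\Theta(n^{1-1/\lceil\log_2(k+1)\rceil})$. We also consider tasks that overrun independently with a fixed probability $q\le 1/16$. On complete binary trees, protecting the low-criticality tasks with high probability takes a reserve of $n-\Theta(n/\log n)$ with two modes, and $\Theta(\sqrt q\,n)$ with three.

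## I. Introduction

Safety-critical platforms are assembled from components that are developed separately and that may contain further components. The integrator sees each component through an interface stating how much processor bandwidth it needs. Whatever the interface hides must be provisioned for the worst case.

Mixed-criticality scheduling [2] tries to avoid such provisioning. A high-criticality (HC) task has an optimistic and a pessimistic execution time estimate, and the difference is lent to low-criticality (LC) tasks until an overrun occurs. Gu, Easwaran, Phan and Shin [1] observed that few HC tasks are likely to overrun together. They give each component a *tolerance limit*, the number of overruns that it absorbs without affecting other components. For hierarchical systems they introduce the mixed-criticality periodic resource (MCPR) interface. It has one budget for use within the limit and another for use beyond it.

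The experiments in [1] place all the HC tasks in one component. Tolerating $k$ overruns then costs the bandwidth of $k$ overruns. We ask how much of this saving survives when components are nested. With two modes, much of it is lost, whatever the periods, budgets and switching rules. For example, a binary hierarchy of 1024 tasks must reserve bandwidth for 768 overruns in order to tolerate any three. On the complete binary tree, a third mode reduces this to 63 and a fourth to 11.

**Contributions.** We consider $n$ implicit-deadline HC tasks with equal utilizations, and components with at most $b$ children. The *reserve* is the bandwidth withheld from the LC tasks to cover overruns, in units of one overrun. Our lower bounds hold for every tree shape, and our constructions are for complete trees. Throughout the paper, for $k\ge1$,
$$\gamma=\log_2\frac{b}{b-1},\qquad K=\lceil\log_2(k+1)\rceil .$$

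1. With two modes, tolerating any $k$ overruns needs a reserve of at least $n(1-(k+1)^{-\gamma})$. Tolerance limits attain this when $k+1=2^r$ and the height is at least $r$ (Theorem 1).
2. Suppose that tasks overrun independently with probability $q$, with $b$ and $q$ fixed. With two modes, the optimal reserve that protects the LC tasks with high probability is $n-\Theta(n/(\log n)^\gamma)$. The fraction saved over worst-case reservation therefore tends to zero (Theorem 2).
3. For fixed $b$ and $k$, a reserve polylogarithmic in $n$ is possible if and only if there are at least $K+2$ modes. For $b=2$ and three modes, the optimal reserve is $\Theta(n^{1-1/K})$ (Theorems 3 and 4).
4. Under independent overruns, three modes and a reserve of $4b\sqrt q\,n$ protect the LC tasks with high probability. For $b=2$ and $q\le1/16$, this is optimal up to an absolute constant (Theorems 5 and 6).

The lower bounds concern service that is guaranteed through interfaces. They do not limit best-effort reclaiming of budget that a component claims but leaves unused.

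**Related Work.** The MCPR interface extends the periodic resource model [3]. Lackorzyński et al. [4] showed by example that hierarchical budgets can serve mixed-criticality workloads poorly. Phan, Lee and Sokolsky [5] developed compositional analysis with multi-mode interfaces. Later work pools overrun budgets [6] or tolerates a given number of overruns [7] in flat systems. Rounding demand upward to a few values is also the basis of re-sampling in probabilistic timing analysis [8]. We know of no earlier bounds that relate the number of interface modes to the bandwidth needed for overrun tolerance.

The closest mathematical results come from other areas. For $b=2$, Lemma 5 is essentially the series-parallel case of the length–width inequality of Moore and Shannon [9]. We prove a version with the sharp exponent for every $b$. The construction in Theorem 2 uses their amplification idea and resembles the tribes function [10]. Kanoria and Montanari [11] bound the error of hypothesis testing on regular trees with a finite message alphabet. Beyond two messages, their lower bound assumes the same rule at all internal nodes. Our objective differs, since a budget must cover every input, and our rules may vary between nodes. Kowshik and Kumar [12] study exact threshold computation on trees.

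Ajtai et al. [13] and Wang [14] prove lower bounds for deterministic approximate counting in a stream, which corresponds to a chain of components. The functions $F_v$ in Theorem 4 adapt their labelling of states by ranges of counts. We also use Strahler numbers [15] and the usual count of leaves in a tree of bounded rank [16], the variational form of conditional value-at-risk [17], and dual-rate fluid scheduling [18].

## II. System Model

### A. Tasks and Components

There are $n$ implicit-deadline sporadic HC tasks with arbitrary periods. Each has utilization $u>0$ in LC mode and $u+\delta$ in HC mode, where $\delta>0$. A task enters HC mode when one of its jobs overruns the optimistic estimate, and stays there at least until that job finishes. We write $S$ for the set of tasks in HC mode.

The tasks are the leaves of a rooted tree whose internal nodes are components. A component has at most $b\ge2$ children, counting both tasks and components. For a node $v$, let $L_v$ be the set of tasks in its subtree and let $n_v=|L_v|$. The *complete* $b$-ary tree of height $h\ge1$ has $n=b^h$.

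The root shares a processor of speed $s\ge n(u+\delta)$ with a separate component that holds all the LC tasks. These have implicit deadlines and total utilization $U_L$.

### B. Interfaces and Reserve

An interface with $m\ge2$ modes lists $m$ bandwidths, and claims one of them according to the overruns in its subtree. We write the claim of $v$ as $n_vu+\delta B_v(S)$.

**Definition 1.** An *$m$-mode scheme* assigns to each node $v$ a real function $B_v$ on the subsets of $L_v$, such that:

1. $B_v(S)=|S|$ if $v$ is a task.
2. $B_v$ takes at most $m$ values.
3. If $v$ is a component with children $c$, then
$$B_v(S)\ \ge\ \sum_c B_c(S\cap L_c)\qquad\text{for all }S\subseteq L_v. \tag{1}$$

Condition (1) says that a component covers the claims of its children, which may persist indefinitely. It implies $B_v(S)\ge|S|$. The definition lets a component inspect all the tasks in its subtree, which only strengthens the lower bounds. In our constructions, a component uses only the modes of its children.

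We write $B$ for the function of the root. The *reserve* is
$$R=(s-U_L-nu)/\delta .$$
The bandwidth left by the root suffices for the LC tasks exactly when $B(S)\le R$.

**Definition 2.** A scheme *tolerates $k$ overruns* with reserve $R$ if $B(S)\le R$ whenever $|S|\le k$. Its *drop probability* is $\Pr[B(S)>R]$, where each task belongs to $S$ independently with probability $q\in(0,1)$.

The first criterion is the purpose of a tolerance limit. The second follows the independent overruns used in the simulations of [1]. With unlimited modes we could take $B_v(S)=|S|$. A reserve of $k$ would then meet the first criterion, and a reserve of $(q+o(1))n$ would give vanishing drop probability.

We call a scheme *normal* if every $B_v$ is monotone under inclusion and has largest value $n_v$.

**Lemma 1.** For every $m$-mode scheme there is a normal $m$-mode scheme on the same tree whose functions are pointwise no larger.

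*Proof.* Work upward from the leaves. Let $V$ be the set of values of $\min\{B_v,n_v\}$. Define $B'_v(S)$ as the least element of $V$ that is at least $\sum_cB'_c(S\cap L_c)$. By induction, $\min\{B_v(S),n_v\}$ is at least this sum. Hence $B'_v$ is well defined and $B'_v\le\min\{B_v,n_v\}$. It is monotone and satisfies (1), which also forces $B'_v(L_v)=n_v$. ∎

### C. Execution Model

In [1], a component has a tolerance limit $TL$ and an MCPR interface with period $T$ and capacities $C^L$ and $C^H$. It appears in its parent's workload as a task with those parameters. It switches to $C^H$ when more than $TL$ members of its own workload are in HC mode. Thus $S$ determines the mode of every component.

We let a parent absorb the switch of a child, so that only the root's claim affects the LC tasks. This is the reading of [1] that is most favourable to them. If they are instead dropped whenever any component switches, our lower bounds still apply.

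**Lemma 2.** Suppose that every component's demand bound is at most its MCPR supply bound for all interval lengths and switch times, as in the tests of [1, Section IV]. Then the bandwidths $C^L/T$ and $C^H/T$ form a two-mode scheme.

*Proof.* Take an interval of length $t$, with the internal mode switch at time $0$ and no external switch. Divide both bounds by $t$ and let $t\to\infty$. This shows that $C^L/T$ is at least the workload's LC-mode utilization plus its $TL$ largest increases in utilization. With both switches at time $0$, the same limit shows that $C^H/T$ is at least the workload's HC-mode utilization. These two inequalities give (1). ∎

The next lemma turns schemes back into schedules. It ignores preemption and signalling overheads.

**Lemma 3.** Consider a scheme with $B\le n$. In each setting below, all HC deadlines can be met while the LC tasks receive their full bandwidth whenever $B(S)\le R$.

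(a) All tasks, including the LC tasks, are periodic with a common period and release time. Modes are reset every period, and the speed is $s$.

(b) Tasks are sporadic, supply is fluid, and the speed is $s+n\sqrt{u\delta}$.

*Proof.* (a) In each period $T$, first give every node $v$ the amount $n_vuT$. This reveals $S$. Then give it $\delta TB_v(S\cap L_v)$, which by (1) covers its children. Every HC job finishes, and the LC tasks receive the remaining $(s-nu-\delta B(S))T$.

(b) Let $\eta=\sqrt{u\delta}$, and supply $v$ at rate $n_v(u+\eta)+\delta B_v(S\cap L_v)$ for the current $S$. A job finishes within a fraction
$$\frac{u}{u+\eta}+\frac{\delta}{u+\eta+\delta}\ \le\ \frac{u}{u+\eta}+\frac{\delta}{\eta+\delta}=1$$
of its period. The rate left for the LC tasks is $s-nu-\delta B(S)$. ∎

## III. Reserve for Two-Mode Interfaces

In Section III-A we bound the reserve needed to tolerate $k$ overruns. In Section III-B we use this bound to treat random overruns.

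### A. Bounded Number of Overruns

A node $v$ of a normal two-mode scheme has two relevant parameters,
$$\sigma_v=n_v-B_v(\emptyset),\qquad \ell_v=\min\{|S|:B_v(S)=n_v\}.$$
Here $\sigma_v$ is the saving over worst-case reservation, and $\ell_v$ is the least number of overruns that cancels the saving. An adversary with a limited number of overruns must choose which children's savings to cancel. The following packing lemma, proved in the Appendix, provides a good choice.

**Lemma 4.** Let $x_1,\dots,x_d\ge0$ with $d\le b$. There is a random set $A\subseteq\{1,\dots,d\}$ such that $\sum_{i\in A}x_i<1$ always holds, and $\Pr[i\notin A]\le x_i^\gamma$ for every $i$.

**Lemma 5.** Every node of a normal two-mode scheme satisfies $\sigma_v\ell_v^\gamma\le n_v$.

*Proof.* We use induction on the tree. A task has $\sigma_v=\ell_v=n_v=1$. Let $v$ be a component. We may assume $\ell_v>0$. Apply Lemma 4 to its children with $x_c=\ell_c/\ell_v$.

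For each $c\in A$, choose $\ell_c$ overruns that make $c$ claim $n_c$, and let $S$ be their union. Since $|S|<\ell_v$, the function $B_v$ takes its lower value $n_v-\sigma_v$ at $S$. By (1), $\sigma_v\le\sum_{c\notin A}\sigma_c$. Taking expectations gives
$$\sigma_v\ \le\ \sum_c\sigma_c(\ell_c/\ell_v)^\gamma\ \le\ \sum_c n_c/\ell_v^\gamma=n_v/\ell_v^\gamma.\qquad ∎$$

For the matching construction, give every component at height $j$ of a complete tree the tolerance limit $TL_j\le b-1$. While at most $TL_j$ of its children have switched, it can pass on the savings of $b-TL_j$ children. Otherwise it claims $n_v$. This is a two-mode scheme, and its root has
$$\sigma=\prod_j(b-TL_j),\qquad \ell=\prod_j(TL_j+1). \tag{2}$$

**Theorem 1.** If a two-mode scheme tolerates $k$ overruns with reserve $R$, then
$$R\ \ge\ n\left(1-(k+1)^{-\gamma}\right).$$
If $k+1=2^r$, tolerance limits attain equality on every complete $b$-ary tree of height at least $r$.

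*Proof.* We may assume that the scheme is normal and that $R<n$. The root then has $\ell\ge k+1$ and $\sigma\ge n-R$, so Lemma 5 gives the bound.

For equality, use limit 1 on $r$ levels and limit 0 on the others. By (2), $\ell=2^r$ and $\sigma=n(1-1/b)^r=n(k+1)^{-\gamma}$. ∎

The lower bound does not depend on equal utilizations. With task-dependent increases $\delta_i$, the same proof applies with $\sum_{i\in L_v}\delta_i$ in place of $n_v$. At most a fraction $(k+1)^{-\gamma}$ of the total increase can then be lent to the LC tasks.

### B. Random Overruns

A scheme designed for random overruns may fail on a few small sets. The next lemma shows that this freedom is of little use.

**Lemma 6.** Suppose that a two-mode scheme has $P=\Pr[B(S)\le R]>0$. Then, for every integer $k\ge1$,
$$n-R\ \le\ n(k+1)^{-\gamma}+kq^{-k}\ln(1/P).$$

*Proof.* Normalizing can only increase $P$, so assume that the scheme is normal. Then $0\le B(\emptyset)\le R$. Take a maximal family of pairwise disjoint sets $S_1,\dots,S_N$ with $|S_j|\le k$ and $B(S_j)>R$.

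By monotonicity, $B(S)\le R$ requires that $S$ contain none of these sets. Hence $P\le(1-q^k)^N$, and so $N\le q^{-k}\ln(1/P)$.

Delete the tasks in these sets, together with any components left empty. If no task remains, then $n\le kN$ and we are done. Otherwise the restricted functions form a two-mode scheme on $n'\ge n-kN$ tasks. By maximality, it tolerates $k$ overruns with reserve $R$. Theorem 1 gives
$$R\ \ge\ n'-n'(k+1)^{-\gamma}\ \ge\ n-kN-n(k+1)^{-\gamma}.\qquad ∎$$

**Theorem 2.** Fix $b$, $q$ and $\varepsilon>0$, and let $n\to\infty$.

(a) Every two-mode scheme with $R\le(1-\varepsilon)n$ has drop probability at least $1-e^{-\Omega(n)}$.

(b) Every two-mode scheme with drop probability at most $1/2$ has $R\ge n-O(n/(\log n)^\gamma)$.

(c) On complete $b$-ary trees, tolerance limits achieve drop probability at most $1/n$ with $R\le n-\Omega(n/(\log n)^\gamma)$.

*Proof.* For (a), apply Lemma 6 with a constant $k$ such that $(k+1)^{-\gamma}\le\varepsilon/2$. This gives $P\le\exp(-\varepsilon q^kn/(2k))$.

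For (b), take $k=\lfloor\frac12\log_{1/q}n\rfloor$. The last term in Lemma 6 is then $O(\sqrt n\log n)$.

For (c), let $p$ be the probability that a node at the current height has switched. Limit $b-1$ replaces $p$ by $p^b$, so a constant number $r_0$ of such levels gives $b^2p\le1/2$.

Limit 1 replaces $b^2p$ by at most $(b^2p)^2$. Use it on the next $r$ levels, where $r$ is least with $2^r\ge2\log_2n$. For large $n$ these levels fit in the tree, and they give $p\le n^{-2}$.

Use limit 0 on the remaining levels. By the union bound, the root switches with probability at most $1/n$. By (2), its saving is $nb^{-r_0}2^{-\gamma r}\ge nb^{-r_0}(4\log_2n)^{-\gamma}$. ∎

## IV. Reserve for Interfaces with More Modes

With two modes, a component must either reserve for a child's switch in advance or answer it by claiming its entire worst case. A third mode lets it forward the child's claim, so that many components can share one reservation higher in the tree. Section IV-A develops this construction. Sections IV-B and IV-C apply it to the two criteria and give the corresponding lower bounds.

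### A. Construction of a Stage

Consider a complete $b$-ary tree on which a scheme has been defined up to some height. Call the nodes at that height *units*. Suppose that each unit has $N$ tasks and two modes: it is either *calm*, with claim $a\le N$, or *alarmed*, with claim $N$. Tasks are units with $N=1$ and $a=0$.

**Lemma 7.** Let $m\ge3$ and $g\ge1$. The scheme can be extended through $g$ more levels with at most $m$ modes per node, so that the nodes on the last level are again units. Their parameters satisfy $N'=b^gN$ and
$$\frac{a'}{N'}\ \le\ \frac aN+\frac{(bg)^{m-3}}{b^g}.$$
A new unit is alarmed only if at least $2^{m-2}$ of the old units below it are alarmed.

*Proof.* The mode of a node is a *rank* in $\{0,\dots,m-1\}$. An old unit has rank 0 if it is calm and rank 1 if it is alarmed. For a higher node, let $i$ be the largest rank among its children. If $i\ge1$ and at least two children have rank $i$, the node has rank $\min\{i+1,m-1\}$. Otherwise it has rank $i$.

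This is the Strahler number of the subtree spanned by the alarmed units, capped at $m-1$. By induction, rank $i\ge1$ requires at least $2^{i-1}$ alarmed units.

Define
$$A(j,i)=\sum_{l=0}^{i-1}\binom jl(b-1)^l .$$
This quantity is nondecreasing in $i$ and at most $b^j$. We have $A(j,0)=0$, and for $i,j\ge1$ Pascal's rule gives
$$A(j,i)=A(j-1,i)+(b-1)A(j-1,i-1). \tag{3}$$

A node $j$ levels above the old units claims $b^ja+(N-a)A(j,i)$ if its rank is $i\le m-2$. It claims $b^jN$ if its rank is $m-1$. For $j=0$ these are the given claims.

Condition (1) is immediate for ranks $0$ and $m-1$. A node of rank $i$ with $1\le i\le m-2$ has at most one child of rank $i$, and its other children have smaller ranks. In this case (1) follows from (3).

At $j=g$, merge the ranks $0,\dots,m-2$ into one calm mode with claim
$$a'=b^ga+(N-a)A(g,m-2). \tag{4}$$
This only raises claims, so (1) still holds. Finally, $A(g,m-2)\le(1+g(b-1))^{m-3}\le(bg)^{m-3}$. ∎

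### B. Bounded Number of Overruns

**Theorem 3.** Let $m\ge3$, $k\ge1$ and $r=\lceil K/(m-2)\rceil$. The complete $b$-ary tree of height $h$ has an $m$-mode scheme that tolerates $k$ overruns with reserve
$$R\ \le\ rb\,(bh)^{m-3}\,n^{1-1/r}.$$

*Proof.* If $h<r$, the right side exceeds $n$ and worst-case reservation suffices. Otherwise divide the levels into $r$ stages, each of height at least $\lfloor h/r\rfloor$, and apply Lemma 7 to each. Every stage raises $a/N$ by at most $(bh)^{m-3}\,b\,n^{-1/r}$. The root is alarmed only if at least $2^{(m-2)r}>k$ tasks overrun. ∎

The lower bound rests on the following idea. A component with few modes can distinguish only a few scales of overrun counts. At the other scales, its claim must cover several loaded children even when only one is loaded. We average this loss over the scales.

**Theorem 4.** Let $k\ge1$, let $t$ be an integer with $2\le t\le b$, and put $K_t=\lceil\log_t(k+1)\rceil$. If an $m$-mode scheme tolerates $k$ overruns with reserve $R$, then
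$$R\ \ge\ \frac1b\,n^{\left(1-\frac{m-2}{K_t}\right)\log_bt}.$$

*Proof.* Let $F_v(j)=\max\{B_v(S):S\subseteq L_v,\ |S|\le j\}$. This function is nondecreasing and takes at most $m$ values. By (1), $F_v(\sum_cj_c)\ge\sum_cF_c(j_c)$.

Consequently, if weights $w_c\in[0,1]$ have sum at most a positive integer $\tau$, then
$$F_v(\tau j)\ \ge\ \sum_c\big((1-w_c)F_c(0)+w_cF_c(j)\big). \tag{5}$$
Indeed, the right side is maximized by giving weight 1 to at most $\tau$ children, those with the largest differences $F_c(j)-F_c(0)$.

*Step 1: classifying components.* For each scale $i\in\{0,\dots,K_t-1\}$ we have $t^i\le k$. Put $\alpha=1-\log_bt$. At scale $i$, classify each component $v$ and weight its children as follows.

| Type of $v$ | Condition | Weight $w_c$ |
|---|---|---|
| closed | $F_v(0)=F_v(t^i)$ | $1/b$ |
| sharp | $F_v(0)<F_v(t^i)<F_v(t^{i+1})$ | $n_c/n_v$ |
| blind | $F_v(0)<F_v(t^i)=F_v(t^{i+1})$ | $(n_c/n_v)^\alpha$ |

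If $v$ is sharp at scales $i_1<\dots<i_l$, then
$$F_v(0)<F_v(t^{i_1})<\dots<F_v(t^{i_l})<F_v(t^{i_l+1}).$$
Hence each component is sharp at no more than $m-2$ scales.

At a closed or sharp component, the weights sum to at most 1. At a blind component, they sum to at most $b^{1-\alpha}=t$, by concavity. Apply (5) with $\tau=1$ in the first two cases and $\tau=t$ in the third. In all three cases we obtain
$$F_v(t^i)\ \ge\ \sum_c\big((1-w_c)F_c(0)+w_cF_c(t^i)\big). \tag{6}$$

*Step 2: a bound at one scale.* Send one unit of flow upward from every task. Flow that moves from a child $c$ to its parent is multiplied by $w_c$. Flow that reaches a closed component is deposited there. Let $D_v$ be the total deposited in the subtree of $v$, including $v$, and let $Q_v$ be the flow that leaves $v$ upward. We claim that
$$F_v(0)\ge D_v,\qquad F_v(t^i)\ge D_v+Q_v .$$

A task has $D_v=0$ and $Q_v=1$, so both inequalities hold. For a component, (6) and induction give
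$$F_v(t^i)\ \ge\ \sum_c(D_c+w_cQ_c)=D_v+Q_v .$$
If $v$ is closed, this also gives the first inequality. Otherwise $F_v(0)\ge\sum_cF_c(0)\ge\sum_cD_c=D_v$.

Let $\pi_i(x)$ be the amount of task $x$'s flow that is deposited or leaves the root. Since $t^i\le k$, the claim at the root yields
$$R\ \ge\ \sum_x\pi_i(x). \tag{7}$$

*Step 3: averaging over scales.* Fix a task $x$. For each component $v$ above it, let $f_v=n_c/n_v$, where $c$ is the child on the path to $x$. These ratios have product $1/n$.

The flow of $x$ meets at most one closed component, so
$$\pi_i(x)\ \ge\ \frac1b\prod_vf_v^{e_i(v)},$$
where $e_i(v)=1$ if $v$ is sharp at scale $i$, and $e_i(v)=\alpha$ otherwise. By Step 1, the average of $e_i(v)$ over the scales is at most $\beta=\alpha+(1-\alpha)(m-2)/K_t$.

The geometric mean of the numbers $\pi_i(x)$ is therefore at least $n^{-\beta}/b$, and so is their arithmetic mean. Averaging (7) over $i$ gives $R\ge n^{1-\beta}/b$, which is the stated bound. ∎

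Taking $t=2$ and comparing with Theorem 3 gives the following result.

**Corollary 1.** Fix $b$, $m$ and $k\ge1$. Let $R^*$ be the least reserve with which an $m$-mode scheme tolerates $k$ overruns on the complete $b$-ary tree.

(a) If $m\ge K+2$, then $R^*=O((\log n)^{K-1})$. If $m\le K+1$, then $R^*=n^{\Omega(1)}$.

(b) If $b=2$ and $m=3$, then $\frac12n^{1-1/K}\le R^*\le2Kn^{1-1/K}$.

(c) If $b=2$, $m\ge3$ and $m-2$ divides $K$, then $R^*=n^{1-(m-2)/K+o(1)}$.

### C. Random Overruns

For random overruns we use stages of increasing height. Their costs form a convergent series, while the probability of an alarm falls doubly exponentially.

**Theorem 5.** Every complete $b$-ary tree has a three-mode scheme with reserve $R\le4b\sqrt q\,n$ whose drop probability, for fixed $b$ and $q$, is at most $n^{-\omega(1)}$.

*Proof.* If $4b\sqrt q\ge1$, use worst-case reservation. Otherwise, for $j\ge1$, let $w_j$ be the largest power of $b$ that is at most $2^{j-2}/\sqrt q$. Then $w_j\ge b$.

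Apply Lemma 7 with $m=3$, combining $w_j$ units in stage $j$. Let $J$ be the number of stages that fit in the tree. Fewer than $w_{J+1}$ units remain, and we combine them using tolerance limit 0. If none of them is alarmed, the root claims at most
$$n\sum_{j\ge1}\frac1{w_j}\ \le\ nb\sqrt q\sum_{j\ge1}2^{2-j}=4b\sqrt q\,n .$$

Let $p_j$ be the probability that a unit is alarmed after stage $j$, so that $p_0=q$. An alarm requires two alarmed units from the previous stage, and those units are independent. Hence $p_j\le w_j^2p_{j-1}^2/2$.

For $y_j=4^jp_j/q$, this gives $y_0=1$ and $y_j\le y_{j-1}^2/2$. Thus $y_j\le2^{1-2^j}$, and the drop probability is at most $w_{J+1}p_J\le2^{-2^J}$.

Finally, $n<w_1\cdots w_{J+1}\le(2^J/\sqrt q)^{J+1}$. Hence $J=\Omega(\sqrt{\log n})$, and $2^{-2^J}=n^{-\omega(1)}$. ∎

We now show that, for binary trees, $\sqrt q$ cannot be replaced by a smaller order. We view $B_v$ as a random variable and write $(x)_+=\max\{x,0\}$. The proof uses the elementary inequality
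$$(y_1-\Delta)_++(y_2-\Delta)_+\ \le\ (y_1+y_2-\Delta)_+\qquad(y_1,y_2,\Delta\ge0). \tag{8}$$

**Lemma 8.** Let $b=2$ and $q\le1/16$, and put $\theta=4\sqrt q$ and $\rho=q/\theta=\sqrt q/4$. In a normal three-mode scheme, let $a_v=B_v(\emptyset)$ and
$$\Psi_v(z)=a_v+z+\frac1\theta\,\mathbb E(B_v-z)_+ .$$
Then $\Psi_v(z)\ge\rho n_v$ for every node $v$ and every real $z$.

*Proof.* The function $\Psi_v$ is piecewise linear, with breakpoints at the values of $B_v$. Since $\theta\le1$, it is nonincreasing below $a_v$, and it is increasing above $n_v$. It is therefore enough to check the values of $B_v$. The value $z=n_v$ is immediate.

We use induction on the tree. A task has $\Psi_v(0)=q/\theta=\rho$. A component with a single child $c$ has $\Psi_v\ge\Psi_c$. Now let $v$ have children 1 and 2, whose claims $B_1$ and $B_2$ are independent.

**Case 1** ($z=a_v$). Put $\Delta=a_v-a_1-a_2\ge0$. By (8) and (1),
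$$(B_1-a_1-\Delta)_++(B_2-a_2-\Delta)_+\ \le\ B_v-a_v .$$
Hence $\Psi_v(a_v)\ge\Psi_1(a_1+\Delta)+\Psi_2(a_2+\Delta)\ge\rho n_v$.

**Case 2** ($z$ is a value with $a_v<z<n_v$). There are only three values, so $B_v=n_v$ on the event $H=\{B_v>z\}$. With $p=\Pr[H]$,
$$\Psi_v(z)=a_v+z+(n_v-z)p/\theta .$$
We may assume $z<\rho n_v$, which implies $n_v-z\ge n_v/2$. We may then also assume $p<2q$, since otherwise the last term is at least $\rho n_v$.

Let $z_c$ be the largest value of $B_c$ with $\Pr[B_c\ge z_c]\ge\theta/2$. Then $\Pr[B_c>z_c]<\theta/2$. Both children reach these values with probability at least $\theta^2/4=4q>p$. By (1), it follows that $\Delta=z-z_1-z_2$ is nonnegative.

Put $W_c=(B_c-z_c-\Delta)_+$. Then $\mathbb E(B_c-z_c)_+\le\Delta\theta/2+\mathbb EW_c$, and so
$$\rho n_v\ \le\ \Psi_1(z_1)+\Psi_2(z_2)\ \le\ a_v+z+\frac1\theta\,\mathbb E(W_1+W_2).$$
It remains to prove
$$\mathbb E(W_1+W_2)\ \le\ (n_v-z)\,p. \tag{9}$$

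Let $G=\{\max(B_1,B_2)>z\}$, which is contained in $H$. By (8) with $y_c=n_c-z_c$, we always have $W_1+W_2\le n_v-z$. Thus $G$ contributes at most $(n_v-z)\Pr[G]$ to the left side of (9).

Outside $G$ we have $W_c\le z$. Let $p_c=\Pr[W_c>0,\ B_c\le z]$. The condition $W_1>0$ means $B_1+z_2>z$. Therefore
$$\{W_1>0,\ B_1\le z\}\cap\{z_2\le B_2\le z\}\ \subseteq\ H\setminus G .$$
The two events on the left are independent. The second has probability at least $\theta/2-p\ge2\sqrt q-2q\ge\sqrt q$. Hence $p_1\le\Pr[H\setminus G]/\sqrt q$, and the same holds for $p_2$.

The contribution from outside $G$ is therefore at most
$$z(p_1+p_2)\ \le\ \frac{2\rho n_v}{\sqrt q}\Pr[H\setminus G]=\frac{n_v}2\Pr[H\setminus G]\ \le\ (n_v-z)\Pr[H\setminus G].$$
Adding the two contributions proves (9). ∎

**Theorem 6.** Let $b=2$ and $q\le1/16$. Every three-mode scheme with drop probability at most $q/2$ has $R\ge\sqrt q\,n/16$.

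*Proof.* Normalize the scheme. Since the drop probability is below 1, we have $0\le B(\emptyset)\le R$. Lemma 8 at the root, with $z=R$, gives
$$\rho n\ \le\ 2R+\frac{nq}{2\theta}=2R+\frac{\rho n}2 .$$
Hence $R\ge\rho n/4=\sqrt q\,n/16$. ∎

## V. Evaluation

In this section we evaluate the bounds for some finite hierarchies, and then express them as processor speeds.

### A. Reserve

The table lists reserves that tolerate $k=3$ overruns on complete trees. The two-mode entries are optimal by Theorem 1. The three-mode and four-mode entries are upper bounds computed from (4), using two stages of nearly equal height and one stage, respectively. With five modes, a component can count up to three overruns exactly and claim $n_v$ beyond that.

| $b$ | Height | $n$ | 2 modes | 3 modes | 4 modes | 5 modes |
|---|---|---|---|---|---|---|
| 16 | 2 | 256 | 31 | 31 | 31 | 3 |
| 4 | 3 | 64 | 28 | 19 | 10 | 3 |
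| 4 | 4 | 256 | 112 | 31 | 13 | 3 |
| 2 | 10 | 1024 | 768 | 63 | 11 | 3 |

The gain from a third mode grows with depth. In the shallow, wide hierarchy of the first row, the stage construction gains nothing.

### B. Processor Speed

Take $U_L=1$, $\delta=1/n$ and $u=1/n^3$ on a complete $b$-ary tree. Worst-case reservation needs speed $2+o(1)$. A reserve $R$ needs speed at least $1+R/n$, and by Lemma 3 speed $1+(R+2)/n$ suffices with fluid supply. Theorems 1, 2, 3 and 5 then give the following separation.

**Corollary 2.** For these systems, fix $b$, $k\ge1$ and $q$, and let $n\to\infty$.

(a) To tolerate $k$ overruns, every two-mode scheme needs speed at least $2-(k+1)^{-\gamma}$. With three modes, speed $1+o(1)$ suffices.

(b) At any fixed speed below 2, the drop probability of every two-mode scheme tends to 1. With three modes, it can be made to tend to 0 at speed $1+4b\sqrt q+o(1)$.

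By Lemma 2, both lower bounds apply to MCPR interfaces, for all choices of periods, capacities, tolerance limits and tightened deadlines.

## VI. Conclusions

In this paper we bounded the bandwidth needed to tolerate overruns through interfaces with few modes. Among two-mode interfaces on complete trees, the tolerance limits of [1] leave little to improve. They are exactly optimal for $2^r-1$ overruns when the height is at least $r$, and their saving under random overruns has the optimal order. For bounded fan-in, however, that saving under random overruns is a vanishing fraction of the overrun bandwidth. A third mode removes this limitation on complete trees when overruns are rare. For complete binary trees we determined the order of the three-mode reserve under both criteria.

Our bounds for $k$ overruns can leave a gap in the exponent when $m\ge3$ and either $b>2$ or $m-2$ does not divide $K$. For random overruns, the optimal dependence on $q$ remains open for four or more modes, and for three modes with $b>2$. It also remains to extend the constructions to unbalanced trees, and to sporadic tasks served with a nonzero interface period.

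## Appendix

### Proof of Lemma 4

We fix $b$ and use induction on $d$. The case $d=0$ is trivial. An item with $x_i\ge1$ can always be left out, so assume that all $x_i<1$. Recall that $0<\gamma\le1$ and $2^\gamma=b/(b-1)$.

Call item $i$ *large* if $x_i>1/2$, and *small* otherwise. Let $\nu$ be the number of small items. For a large item put $\lambda_i=1-x_i^\gamma<1/b$. The sum $\Lambda$ of these numbers is at most 1.

Choose a *leader* as follows. Large item $i$ is chosen with probability $\lambda_i$. With the remaining probability $1-\Lambda$, choose a small item uniformly, or return $A=\emptyset$ if there is none.

Given leader $i$, apply the induction hypothesis to the other items with sizes $x_j/(1-x_i)$, and add $i$ to the resulting set. The total size is less than 1. A large item $i$ is left out with probability at most $1-\lambda_i=x_i^\gamma$, as required.

Now let $j$ be small, and put $\kappa=(1-1/\nu)\,b/(b-1)$. A small leader $i$ has $(1-x_i)^{-\gamma}\le b/(b-1)$. Conditioning on the leader gives
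$$\Pr[j\notin A]\ \le\ x_j^\gamma\Big[(1-\Lambda)\kappa+\sum_{i\text{ large}}\lambda_i(1-x_i)^{-\gamma}\Big]
= x_j^\gamma\Big[\kappa+\sum_{i\text{ large}}\lambda_i\big((1-x_i)^{-\gamma}-\kappa\big)\Big].$$
We show that the bracket is at most 1. If there are no large items, this follows from $\nu\le b$. Otherwise $\nu\le b-1$, and we claim that every $x\in(1/2,1)$ satisfies
$$(1-x^\gamma)\big((1-x)^{-\gamma}-\kappa\big)\ \le\ \frac1{\nu(b-1)}. \tag{10}$$
There are at most $b-\nu$ large items, so (10) bounds the bracket by
$$\frac{(\nu-1)b+(b-\nu)}{\nu(b-1)}=1 .$$

To prove (10), put $y=2x-1\in(0,1)$ and $z=y/(1-y)$, and define
$$\phi(w)=(b-1)\big((1+w)^\gamma-1\big).$$
Substitution gives $1-x^\gamma=(1-\phi(y))/b$ and
$$(1-x)^{-\gamma}-\kappa=\frac b{b-1}\Big(\frac1\nu+\frac{\phi(z)}{b-1}\Big)\ \le\ \frac{b\,(1+\phi(z))}{\nu(b-1)} .$$
It therefore suffices to show that $(1-\phi(y))(1+\phi(z))\le1$.

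The function $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(1)=1$. Hence $y\le\phi(y)<1$. Since $z\ge y$, concavity also gives
$$\phi(z)\ \le\ \frac zy\,\phi(y)=\frac{\phi(y)}{1-y}\ \le\ \frac{\phi(y)}{1-\phi(y)} .$$
This is the required inequality. ∎
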